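# A Square-Root Law for Greedy Link Scheduling and Power Control with Shared Power Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sridharan and Koksal showed that if every link has its own average power budget, their greedy scheduler GECS attains the Local Pooling Factor (LPF) of the conflict graph. We determine how much of this guarantee survives when links share budgets, with static channels, single-hop traffic and one virtual queue per budget. GECS can then have efficiency ratio arbitrarily close to zero on two links.

Other priorities do not restore the guarantee. The graph $K_{\alpha,\alpha}$ has LPF 1, yet for every $\delta>0$ it admits power levels and one common budget for which no greedy rule in a broad class exceeds $(1+\delta)/\sqrt\alpha$. The class combines the power control of GECS, possibly damped, with any link-dependent semialgebraic priority of the data and virtual queues that is strictly increasing in the former. Conversely, a sufficiently damped greedy max-weight scheduler attains $1/(\sqrt\alpha+1/2)$ on every graph of LPF 1 whose components have independence number at most $\alpha$, however the budgets are shared. For LPF $\sigma$, the best worst-case guarantee of scale-invariant greedy rules is within a factor of two of $\min\{\sigma,1/\sqrt\alpha\}$.

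## I. Introduction

An average power limit usually belongs to a device or a site, and several links draw on it. A base station serving many users is one example, and a network with a cap on total consumption is another. Neely's optimal policy [2] handles such a limit with one virtual queue, but must solve a max-weight problem in every slot.

Sridharan and Koksal [1] proposed a greedy alternative, the Greedy Energy Constrained Scheduler (GECS). With a separate budget for each link, they proved that its efficiency ratio is at least the LPF. They suggested that this one parameter might describe cross-layer schemes more generally. In this paper we ask whether it still does so when a budget is shared.

An informal example shows the difficulty. A hub link conflicts with 100 links that do not conflict with each other. Each link can send one unit of data per slot almost for free, or send almost instantly at one unit of energy per unit of data. The common budget is 10. The network can carry a rate of about 10 on the hub, sent fast, and about 1 on each neighbor, sent slowly.

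Now offer only 11% of this load. The hub cannot carry 1.1 slowly, so its queue rises to the length at which the power control switches to the fast level. A neighbor wins the channel only when its own queue is as long, and then it sends fast too. The neighbors alone spend $100\times0.11>10$.

We show that this square-root loss is the right order for greedy rules whose priorities depend on a link's own queue and its virtual queue. Theorems 3 and 5 give upper bounds on the efficiency ratio under the regularity conditions of Section III. Theorem 4 matches them with a damped form of Greedy Max-weight (GMW), a policy that [1] simulated without analysis. For graphs of LPF 1, the reciprocal of the best worst-case ratio is determined to within an additive $1/2$.

Local pooling is due to Dimakis and Walrand [3] and the LPF to Joo, Lin and Shroff [4], with refinements in [5], [6]. These works have no power constraints. The ordinary pooling conditions are known to be insufficient for multihop backpressure [7] and under fading, where a three-link network of LPF 1 can have ratio at most $4/5$ [8]. Our networks have neither feature, and the loss is unbounded.

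Lin, Lin and Shroff [9] approximate minimum total power within a factor $2+\epsilon$, for node-exclusive interference and suitable rate-power curves. For general conflict graphs, the imperfect scheduling argument of [10] gives GMW the ratio $1/\Delta$, where $\Delta$ is the interference degree. On $K_{\alpha,\alpha}$ this is $1/\alpha$. We know of no earlier bound in terms of local pooling for shared budgets.

Sections II and III give the model and the schedulers. Section IV states the results, and Section V compares GECS with GMW. Proofs are in the appendices.

## II. System Model

There are $n$ links, which form the vertices of a conflict graph $G$ with at least one edge. The links active in a slot must form an independent set. Write $\mathrm{STAB}(G)$ for the convex hull of the indicator vectors of independent sets.

Link $l$ is either silent or uses one of finitely many *levels* $(c_{lk},P_{lk})$, with rate $c_{lk}>0$ and power $P_{lk}>0$. In all our examples the levels lie on a convex rate-power curve through the origin.

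The links are partitioned into groups, and group $b$ has an average power budget $B_b>0$. The model of [1] has singleton groups. Each group keeps one virtual queue, drained at a constant rate as in [2]:

$$Q_l(t+1)=[Q_l(t)-c_l(t)]^++A_l(t),\qquad U_b(t+1)=[U_b(t)-B_b]^++\sum_{l\in b}P_l(t).$$

The nonnegative arrival vectors $A(t)$ are i.i.d. over time with finite mean $\lambda$. We write $b(l)$ for the group of link $l$.

The capacity region $\Lambda$ consists of those $\lambda\ge0$ for which there are time fractions $x_{lk}\ge0$ with

$$\sum_kx_{lk}c_{lk}\ge\lambda_l,\qquad \sum_{l\in b}\sum_kx_{lk}P_{lk}\le B_b,\qquad \Big(\sum_kx_{lk}\Big)_l\in\mathrm{STAB}(G).$$

A policy *supports* $\lambda$ if $Q(t)/t\to0$ and $U(t)/t\to0$ almost surely, for every initial state and every arrival law with mean $\lambda$. Its *efficiency ratio* is the supremum of the $\gamma$ for which it supports all of $\gamma\Lambda$. Our negative results exclude even this weak form of stability. Our positive results show that fluid limits drain in finite time, which is the criterion used in [1].

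We use three graph parameters, which satisfy $\rho\le\Delta\le\alpha$:

- $\alpha$ is the largest size of an independent set within one connected component.
- $\Delta$, the interference degree, is the largest size of an independent set among the neighbors of one link.
- $\rho$, the inductive independence number [11], is the largest $j$ such that, in some nonempty induced subgraph, every link has $j$ independent neighbors.

A star with $j$ leaves has $\Delta=\alpha=j$. For $K_{j,j}$ all three parameters equal $j$.

## III. Greedy Schedulers with Shared Budgets

A *greedy rule* gives each link a priority $\varphi_l(q,u)$, strictly increasing in $q$, and a gain $\kappa_l>0$. In each slot it proceeds as follows.

1. Scan the links in nonincreasing order of $\varphi_l(Q_l,U_{b(l)})$, breaking ties in any way.
2. Skip a link if one of its neighbors is already active.
3. Otherwise choose the level $(c,P)$, or silence $(0,0)$, that maximizes $Q_lc-\kappa_lU_{b(l)}P$. Ties go to the lower power.

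As in Example 1 of [1], a silent link blocks no one.

GECS has $\varphi_l=q^2+u^2$ and $\kappa_l=1$. The rule GMW$(\kappa)$ has $\kappa_l=\kappa$ and $\varphi_l=\max_k(qc_{lk}-\kappa uP_{lk})$. Thus GMW$(1)$ is the GMW policy of [1], and $\kappa<1$ damps the price of power.

We consider three classes of rules. GECS and GMW$(\kappa)$ belong to all three.

- A rule is *symmetric* if links with the same levels have the same priority function and gain.
- A rule is *regular* if, for all links $l,l'$ and all $a,a',d>0$, the sign of $\varphi_l(au-d,u)-\varphi_{l'}(a'u-d,u)$ is constant for large $u$. All semialgebraic priorities qualify. The condition prevents a rule from using $U$ as a counter to cycle through priority orders.
- A rule is *scale-invariant* if its priorities are continuous, unbounded above in $q$, and positively homogeneous of a common positive degree.

**Example 1.** Let $h$ conflict with $v_1$ and $v_2$. All three links have levels $(1,1)$ and $(3,5)$ and share a virtual queue with $U=4$. Under GECS a selected link is silent if $Q_l\le4$, slow if $4<Q_l\le8$, and fast if $Q_l>8$. For $(Q_h,Q_{v_1},Q_{v_2})=(8,7,3)$, only $h$ transmits, slowly. For $(8,9,3)$, only $v_1$ transmits, and it is fast. While $h$ sits at its threshold, a neighbor that outranks it must use the expensive level.

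The example exposes two competing effects. A congested link can force up to $\alpha$ other links to waste energy at once. On the other hand, it can stay congested only if the budget is too small to relieve it. Balancing these effects produces the square root.

## IV. Performance Characterization

**Definition 2** ([4]). For a nonempty set $L$ of links, let $\mathcal M_L$ be the set of indicator vectors of maximal independent sets of $G[L]$. The LPF $\sigma^*$ is the supremum of the $\sigma$ for which there are no $L$ and $\mu,\nu\in\mathrm{conv}\,\mathcal M_L$ with $\sigma\mu>\nu$ in every coordinate.

In particular, $\sigma^*=1$ if every $L$ contains a link, or a conflicting pair, that meets all maximal independent sets of $G[L]$. This holds for cliques, stars and complete bipartite graphs. Summing coordinates over one component shows that always $\sigma^*\ge1/\alpha$.

**Theorem 3.** *Fix $G$ and $\delta>0$, and put all links in one group. For each statement below, there is a choice of two levels per link and of the budget that makes it true.*

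*(a) Every regular greedy rule with gains at most 1 has efficiency ratio at most $(1+\delta)/\sqrt\rho$.*

*(b) Every symmetric greedy rule with gains at most 1 has efficiency ratio at most $(1+\delta)/\sqrt\Delta$.*

*(c) GECS has efficiency ratio at most $\delta$.*

*The links are identical in (a) and (b). The rule may depend on the graph, the levels and the budget. Instability occurs almost surely from every initial state, under bounded arrivals that are independent across links.*

The proof is in Appendix A. It shows that if the data queues grow sublinearly, then the actual average power exceeds the budget. Part (c) already applies to two links of one transmitter.

The next theorem gives the matching guarantee.

**Theorem 4.** *For any levels, the following hold for all groupings and budgets.*

*(a) Let*
$$\gamma_0=\frac{2\sigma^*}{1+\sqrt{1+4\sigma^*(\sigma^*\alpha-1)}}.$$
*For every $\epsilon\in(0,\gamma_0)$ there is $\kappa_0>0$, depending only on $\epsilon$, $G$ and the levels, such that GMW$(\kappa)$ supports $\epsilon\Lambda$ whenever $\kappa\le\kappa_0$.*

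*(b) If $G$ is a clique completely joined to an independent set of size $\Delta$, then GMW$(\kappa)$ has efficiency ratio at least $1/\sqrt\Delta$ for every $\kappa$.*

*(c) On any $G$, GMW$(\kappa)$ has efficiency ratio at least $1/\Delta$ for every $\kappa$.*

The proof is in Appendix B. Part (c) is the standard bound obtained as in [10], included for comparison. The number $\gamma_0$ is the positive solution of

$$(\alpha-1/\sigma^*)\gamma^2+\gamma/\sigma^*=1.\tag{1}$$

Hence $\gamma_0\ge\frac12\min\{\sigma^*,1/\sqrt\alpha\}$. When $\sigma^*=1$,
$$\gamma_0=\frac2{1+\sqrt{4\alpha-3}}>\frac1{\sqrt\alpha+1/2}.$$

One might hope to escape Theorem 3 by using large gains, or to replace $\alpha$ by the local parameter $\Delta$ in Theorem 4(a). For scale-invariant rules chosen without knowledge of the budget, the next theorem excludes both improvements. Its examples use arrivals correlated across links and a particular initial state.

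**Theorem 5.** *Fix $\delta>0$. In each case below there are a conflict graph and identical links, all in one group, such that every scale-invariant rule, with arbitrary gains, obeys the stated bound for some budget.*

*(a) For any $j\ge1$, the graph is a disjoint union of copies of $K_{j,j}$, and the efficiency ratio is at most $(1+\delta)/\sqrt j$.*

*(b) For any $N\ge2$, the graph has $\sigma^*=2/N$ and $\alpha\le N$, and the efficiency ratio is at most $(1+\delta)\sigma^*$.*

*(c) For any even $\Delta\ge2$, the graph has LPF 1 and interference degree $\Delta$. If the rule is also symmetric, the efficiency ratio is at most $(2+\delta)/(\Delta+1)$.*

The proof is in Appendix C.

To combine these results, fix an integer $\alpha\ge2$ and $\sigma\in[1/\alpha,1]$. Consider all graphs with LPF at least $\sigma$ whose components have independence number at most $\alpha$. Let $\Gamma(\sigma,\alpha)$ be the supremum of the $\gamma$ such that, for each such graph and each choice of levels, some scale-invariant rule has efficiency ratio at least $\gamma$ for all groupings and budgets.

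**Corollary 6.**
$$\frac1{\sqrt\alpha+1/2}\le\Gamma(1,\alpha)\le\frac1{\sqrt\alpha},\qquad \frac12\le\frac{\Gamma(\sigma,\alpha)}{\min\{\sigma,1/\sqrt\alpha\}}\le2.$$

*Proof.* The lower bounds follow from Theorem 4(a). For the upper bounds, use Theorem 5(a) with $j=\alpha$, and Theorem 5(b) with $N=\min\{\alpha,\lfloor2/\sigma\rfloor\}$. This $N$ satisfies $\sigma\le2/N\le2\sigma$. ∎

## V. Comparison of GECS and GMW

The simulations in [1] use separate budgets and favor GECS. With shared budgets, the worst-case comparison favors GMW. The table lists efficiency ratios in the worst case over levels and budgets. All three graphs have LPF 1.

| Conflict graph | GECS, separate budgets [1] | GECS, shared | GMW, shared |
|---|---|---|---|
| Clique | 1 | 0 | 1 |
| Star with $\Delta$ leaves | 1 | 0 | exactly $1/\sqrt\Delta$ |
| $K_{\alpha,\alpha}$ | 1 | 0 | between $1/(\sqrt\alpha+1/2)$ and $1/\sqrt\alpha$ |

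The first two GMW entries hold for the undamped policy of [1]. The third uses a gain $\kappa\le1$ chosen for the levels.

Theorems 3(b) and 4(c) also identify when undamped GMW is throughput optimal for all levels, groupings and budgets. This happens exactly when $\Delta=1$, that is, when $G$ is a disjoint union of cliques.

## VI. Conclusion

The LPF guarantee for GECS depends on each link owning its budget. With sharing, the best worst-case guarantee of scale-invariant greedy rules on graphs of LPF 1 is $(1+o(1))/\sqrt\alpha$, and damped GMW attains it.

The upper bounds concern the rules of Section III. They do not cover policies with additional state, such as a time-division frame or a fixed split of the budget with one virtual queue per link. Two questions remain open. One is whether Theorem 4(a) holds without damping. The other is the best guarantee when each group is a clique of $G$.

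## Appendix A: Proof of Theorem 3

Fix $\delta\in(0,1)$, $S\ge1$ and an energy unit $e>0$. Put

$$R=\lceil16S^2/\delta\rceil,\qquad \zeta=\frac{\delta}{4S^2},\qquad p=\frac{\delta e}{8S},\qquad P=p+(R-1)e.$$

A link of *size* $s$ has a slow level $(s,sp)$ and a fast level $(sR,sP)$. When selected, link $l$ is silent exactly if $Q_l\le\kappa_lpU$. It is fast exactly if $Q_l>\theta_l(U)$, where $\theta_l(u)=\kappa_leu$. Neither threshold depends on the size.

In this appendix $e=\sqrt{\zeta/((S+1)R)}$, and the common budget is $B=e\sqrt S$.

**Lemma 7.** *Suppose all sizes are at least 1 and all gains are at most 1. Let $h$ have size 1, and let $I$ be an independent set of neighbors of $h$ whose sizes $s_v$ sum to $S$. Assume that for all large $u$,*

$$\varphi_h(\theta_h(u)-R,u)\ge\varphi_v(\theta_v(u)-R,u)\qquad(v\in I).\tag{2}$$

*Then the efficiency ratio is at most $\frac{1+\delta}{(1-\delta)\sqrt S}$.*

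*Proof.* Define $\lambda^0_h=(1-\delta)\sqrt S$ and $\lambda^0_v=(1-\delta)s_v$ for $v\in I$, with all other coordinates zero. Serve $I$ slowly in a fraction $1-\delta$ of the slots. Serve $h$ fast in a fraction $(1-\delta)\sqrt S/R\le\delta$. Since $P\le Re$, the average power is at most $(1-\delta)e\sqrt S+Sp\le B$. So $\lambda^0\in\Lambda$.

Choose $u_1$ so that (2) holds for $u\ge u_1$ and $\kappa_l(e-p)u_1>R$ for every $l$. Put
$$D^*=eu_1>R,\qquad y=(1+\delta)/\sqrt S\le2,\qquad T=8S^2(D^*+2)/\delta.$$
In each slot, $h$ receives $1+\delta$ units. Each $v\in I$ independently receives a batch of $s_vT$ units with probability $y/T$. Other links receive nothing. The mean arrival vector is $\frac{1+\delta}{(1-\delta)\sqrt S}\lambda^0$.

Let $n_v(t)$ count the batches of $v$ before time $t$. Fix any initial state and any sample path on which $n_v(t)/t\to y/T$ for all $v$. Such paths have probability one.

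Links without traffic transmit only finitely often. After their last transmission, $U$ changes by at most $(S+1)Re$ per slot, so each threshold $\theta_l(U)$ changes by at most $\zeta$. We consider only these later slots, and write $D_l=\theta_l(U)-Q_l$.

*Step 1: eventually $D_h\le R$ forever.* If $D_h\ge0$, then $h$ is not fast. Its queue grows by at least $\delta$, so $D_h$ falls by at least $\delta-\zeta>0$. If $D_h<0$, its next value is below $R-1-\delta+\zeta<R$. The claim follows, and we discard the slots before it takes effect.

*Step 2: whenever a link of $I$ transmits, some transmitting $v\in I$ has $D_v\le D^*$.* If $U<u_1$, then $D_v\le\theta_v(U)\le D^*$ for every $v$.

If $U\ge u_1$, then $Q_h\ge\theta_h(U)-R>\kappa_hpU$, so $h$ would transmit unless blocked. Therefore some transmitting $v\in I$ precedes $h$ in the scan, and
$$\varphi_v(Q_v,U)\ge\varphi_h(Q_h,U)\ge\varphi_h(\theta_h(U)-R,U)\ge\varphi_v(\theta_v(U)-R,U).$$
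Strict monotonicity gives $D_v\le R<D^*$.

*Step 3: the links of $I$ rarely transmit.* Fix $v$. Its transmissions with $D_v\le D^*$ are of three kinds.

First, its backlog may be smaller than the offered rate. The queue then empties, so this occurs at most $n_v(t)+1$ times.

Second, it may send a full fast slot. This removes $s_vR$ units, so it occurs at most $Tn_v(t)/R+O(1)$ times.

Third, it may send a full slow slot with $0\le D_v\le D^*$. To count these, let
$$\Psi_v=\min\{(D^*+1-D_v)^+,\,D^*+1\}.$$
Apply the service, the arrival and the threshold change of a slot one after another. Service never raises $\Psi_v$, and service of the third kind lowers it by at least 1. A batch raises it by at most $D^*+1$, and a threshold change by at most $\zeta$. So the third kind occurs at most $(D^*+1)(n_v(t)+1)+\zeta t$ times.

Let $Y(t)$ count the slots before $t$ in which some link of $I$ transmits. By Step 2 and $|I|\le S$,

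$$\limsup_{t\to\infty}\frac{Y(t)}t\le S\Big(\frac yR+\frac{(D^*+2)y}T+\zeta\Big).\tag{3}$$

*Step 4: backlog or excess energy grows linearly.* Let $E(t)$ be the total energy spent before $t$, and put
$$X(t)=\frac{E(t)-Bt}e+\Big(1-\frac1R\Big)\sum_{v\in I}Q_v(t).$$
A fast transmission of $v$ does not lower $X$, because $s_vP/e\ge s_v(R-1)$. The slow transmissions in one slot lower it by at most $S$. By (3),

$$\liminf_{t\to\infty}\frac{X(t)}t\ge Sy-\sqrt S-\frac{(S+S^2)y}R-\frac{S^2(D^*+2)y}T-S^2\zeta\ge\frac\delta4.$$

Here $Sy-\sqrt S=\delta\sqrt S\ge\delta$, and each of the last three terms is at most $\delta/4$.

Thus, if $Q(t)/t\to0$, the average power exceeds $B$. Since $U(t)\ge E(t)-Bt$, the arrival vector is not supported. ∎

For part (a), take $S=\rho$ and give every link size 1. Let $L$ induce a subgraph in which every link has $\rho$ independent neighbors. By regularity, some $h\in L$ maximizes $\varphi_l(\theta_l(u)-R,u)$ over $L$ for all large $u$. Apply the lemma to $h$ and $\rho$ independent neighbors in $L$.

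For part (b), take $S=\Delta$, give every link size 1, and let $h$ have $\Delta$ independent neighbors. By symmetry, (2) holds with equality.

For part (c), take an edge $hv$ and $I=\{v\}$. Give $v$ size $S$ and all other links size 1. For GECS, (2) holds with equality, and $S$ can be arbitrarily large.

Since $\delta$ was arbitrary, the theorem follows. ∎

## Appendix B: Proof of Theorem 4

We first need a quantitative form of local pooling. It starts from the dual weights of [3], [5] and truncates them.

**Lemma 8.** *If $y\in\mathrm{conv}\,\mathcal M_L$ and $x\in\epsilon\,\mathrm{STAB}(G[L])$, then $\sum_{l\in L}(y_l-x_l)^+\ge1-\epsilon/\sigma^*$.*

*Proof.* The convex set $\{\sigma^*\mu-\nu:\mu,\nu\in\mathrm{conv}\,\mathcal M_L\}$ misses the open positive orthant. Separation and normalization give $z\ge0$ with $\sigma^*\le z\cdot M\le1$ for every $M\in\mathcal M_L$. Both inequalities survive if each $z_l$ is replaced by $\min\{z_l,\sigma^*\}$. Then
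$$\sigma^*-\epsilon\le z\cdot(y-x)\le\sigma^*\sum_l(y_l-x_l)^+.\qquad∎$$

**Fluid limits.** Scale time and space as in [12]. The strong law for the arrivals and the boundedness of service give Lipschitz subsequential limits $(q,u)$. We show that every such limit vanishes after a time proportional to its initial norm. The case of initial norm zero gives $(Q(t),U(t))/t\to0$.

We work at times where all Lipschitz functions used below are differentiable, which is almost every time. Let $y_{lk}$ be the instantaneous fraction of slots in which $l$ uses level $k$. Put

$$y_l=\sum_ky_{lk},\qquad \pi_l=\kappa u_{b(l)},\qquad F=\kappa\sum_bu_bB_b,\qquad w_l=\max_k\,(q_lc_{lk}-\pi_lP_{lk})^+.$$

When $q_l>0$ we have $\dot q_l=\lambda_l-\sum_ky_{lk}c_{lk}$. When $u_b>0$ we have $\dot u_b=\sum_{l\in b}\sum_ky_{lk}P_{lk}-B_b$. A coordinate that equals zero has derivative zero.

Strict inequalities between limiting weights persist nearby in the scaled systems. This has two consequences:

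- If $y_{lk}>0$, then $q_lc_{lk}-\pi_lP_{lk}=w_l$.
- On the links with $w_l>0$, the vector $y$ is a convex combination of schedules obtained by greedy scans in nonincreasing order of $w$.

**A drift inequality.** Let $\lambda\in\epsilon\Lambda$, and scale the time fractions in the definition of $\Lambda$ by $\epsilon$. Put $x_l=\sum_kx_{lk}$ and $E_l=\sum_kx_{lk}P_{lk}$. Then $x\in\epsilon\,\mathrm{STAB}(G)$ and $\sum_l\pi_lE_l\le\epsilon F$.

As in the proof in [1], the definition of $w_l$ gives $q_l\lambda_l\le x_lw_l+\pi_lE_l$. Hence

$$q_l\dot q_l\le(x_l-y_l)w_l+\pi_lE_l-\pi_l\sum_ky_{lk}P_{lk}.\tag{4}$$

For constants $0<\beta_0\le\beta_l\le1$, let $H=\frac12\sum_l\beta_lq_l^2+\frac12\beta_0\kappa\sum_bu_b^2$. Summing (4) with these weights gives

$$\dot H\le\sum_l\beta_l(x_l-y_l)w_l-(\beta_0-\epsilon)F.\tag{5}$$

Let $W=\max_lw_l$. Let $c_{\min}$ be the smallest rate and $P_{\max}$ the largest power among all levels. Since $q_lc_{\min}\le w_l+\pi_lP_{\max}$, we have $\sqrt H=O(W+F)$. It therefore suffices to prove

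$$\dot H\le-a(W+F)\tag{6}$$

for some $a>0$, after a time proportional to the initial norm. Then $\sqrt H$ decreases at a rate bounded away from zero until it vanishes.

**Part (a).** By (1), $\epsilon<\gamma_0$ implies $\epsilon<\sigma^*$ and $(\alpha\epsilon-1)^+\epsilon<(1-\epsilon)(1-\epsilon/\sigma^*)$. Choose $m,\xi>0$ with

$$m+\xi=1-\epsilon/\sigma^*,\qquad(\alpha\epsilon-1)^+\epsilon<(1-\epsilon)m.\tag{7}$$

Set $\kappa_0=\xi mc_{\min}^2/(8n^3P_{\max}^2)$.

A group with $B_b>2nP_{\max}$ has $\dot u_b\le-nP_{\max}$ until $u_b$ reaches zero, where it stays. After these groups have emptied, $\dot\pi_l\ge-2\kappa nP_{\max}$ for every $l$.

For a component $C$, put $W_C=\max_{l\in C}w_l$ and $V_C=\sum_{l\in C}\pi_lE_l$. We claim that $W_C-V_C/m$ decreases at a rate bounded away from zero whenever it is positive.

At such a time, let $L=\{l\in C:w_l=W_C\}$. These links are scanned first in $C$, so $y|_L\in\mathrm{conv}\,\mathcal M_L$. By Lemma 8,
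$$\sum_{l\in L}\Big(y_l-x_l-\frac{\pi_lE_l}{W_C}\Big)^+\ge m+\xi-\frac{V_C}{W_C}>\xi.$$
So some $l\in L$ has
$$d:=y_l-x_l-\pi_lE_l/W_C\ge\xi/n,$$
and clearly $y_l\ge d$.

Let $(\bar c,\bar P)$ be the average of the levels of this link with weights $y_{lk}/y_l$. Then $q_l\bar c-\pi_l\bar P=W_C>0$, so $q_l>0$. By (4),
$$q_l\dot q_l\le-dW_C-y_l\pi_l\bar P\le-d\,q_l\bar c,$$
and thus $\dot q_l\le-\xi c_{\min}/n$.

With $\bar c$ and $\bar P$ held fixed, the function $W_C-(q_l\bar c-\pi_l\bar P)$ is nonnegative at all times and zero at the present time. Its derivative is therefore zero, and
$$\dot W_C=\bar c\,\dot q_l-\bar P\dot\pi_l\le-\xi c_{\min}^2/n+2\kappa nP_{\max}^2.$$
Also $\dot V_C\ge-2\kappa n^2P_{\max}^2$, because $E_l\le P_{\max}$. For $\kappa\le\kappa_0$ it follows that
$$\frac{d}{dt}\Big(W_C-\frac{V_C}m\Big)\le-\frac{\xi c_{\min}^2}{n}+\frac{4\kappa n^2P_{\max}^2}m\le-\frac{\xi c_{\min}^2}{2n}.$$
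This proves the claim.

Consequently, after a time proportional to the initial norm, $W_C\le V_C/m$ for every $C$, and so
$$W\le\sum_CW_C\le\epsilon F/m.$$
In each component, $\sum_{l\in C}x_lw_l\le\alpha\epsilon W_C$ and $\sum_{l\in C}y_lw_l\ge W_C$. Taking all weights in (5) equal to 1 gives
$$\dot H\le-\big[1-\epsilon-(\alpha\epsilon-1)^+\epsilon/m\big]F.$$
By (7) and $W\le\epsilon F/m$, this implies (6).

**Part (b).** Let $I$ be the independent set and $\beta_0=1/\sqrt\Delta$. Put $\beta_l=\beta_0$ on $I$ and $\beta_l=1$ on the clique. Call $\sum_{l\in M}\beta_lw_l$ the value of a schedule $M$, and let $Z=\beta_0\sum_{l\in I}w_l\le\sqrt\Delta\,W$. Every schedule has value at most $\max\{W,Z\}$.

A greedy schedule that starts in the clique has value $W$. One that starts in $I$ has value $Z$, and in that case $Z\ge\beta_0W$. In both cases the value is at least $\beta_0\max\{W,Z\}$. For $\epsilon<\beta_0$, (5) now gives $\dot H\le-(\beta_0-\epsilon)(W+F)$.

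**Part (c).** Charge each positive-weight link of a maximum-weight independent set to itself if the greedy scan selects it, and otherwise to the link that blocked it. Each selected link receives at most $\Delta$ charges, none larger than its own weight. Hence $\sum_lx_lw_l\le\epsilon\Delta\sum_ly_lw_l$. For $\epsilon<1/\Delta$, (5) with unit weights gives $\dot H\le-(1-\epsilon\Delta)W-(1-\epsilon)F$. ∎

## Appendix C: Proof of Theorem 5

We adapt the idea of [4], in which the arrivals dictate the next greedy schedule. Here the total power must also be constant, so that the virtual queue does not disturb the priorities.

**Lemma 9.** *Consider a scale-invariant rule with one group. Let $L$ be a set of links, and let $r_l>0$ be such that $\varphi_l(r_l,1)$ is constant on each component of $G[L]$. Let $a$ be a random vector on $L$, taking finitely many values, with these properties:*

1. *Its support $M$ is a maximal independent set of $G[L]$, and $a_l\ge1$ on $M$.*
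2. *For all large $u$, each $l\in M$ chooses a level of rate $a_l$ in state $(r_lu-1+a_l,u)$.*
3. *The total power of these levels is a constant $\Pi$.*

*Then for any $\eta\in(0,\Pi)$, with budget $\Pi-\eta$, the rule does not support $\mathbb Ea+\eta r$.*

*Proof.* Keep the links outside $L$ empty, and let the arrivals on $L$ be independent copies of $a+\eta r$. Start with $U$ large and $Q_l=r_lU-1+a_l$.

Within each component, the links of $M$ have strictly higher priority than the other links of $L$. So exactly $M$ transmits, leaving $r_lU-1$ in every queue of $L$. The virtual queue becomes $U+\eta$, and the next arrival restores the same form of state. Thus $U(t)=U(0)+\eta t$. ∎

Below, $\delta\in(0,1)$ is arbitrary and $\eta$ is sufficiently small for the given rule. The stated bounds follow by decreasing $\delta$.

**Part (a).** Use the size-1 links of Appendix A with $S=j$ and $e=1$. Take $m=\lceil R\sqrt j\rceil$ copies of $K_{j,j}$.

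In each copy choose a hub $h$ maximizing $\varphi_l(\kappa_l,1)$, and put $h$ and its $j$ neighbors in $L$. Set $r_h=\kappa_h$. For each neighbor $v$, continuity and unboundedness give $r_v\ge\kappa_v$ with $\varphi_v(r_v,1)=\varphi_h(r_h,1)$.

To generate $a$, choose one copy uniformly and give $R$ units to each neighbor of its hub. Give one unit to the hub of every other copy. These hubs sit exactly at their thresholds and send slowly, while the chosen neighbors send fast. Lemma 9 applies with $\Pi=jP+(m-1)p$.

For small $\eta$, the budget is at least $jP$. The arrival rate is at most $1+\delta$ at each hub and $(1+\delta)/\sqrt j$ at each neighbor.

Carrying the vector $\lambda^0$ of Lemma 7 in every copy takes average power at most
$$m\Big[\frac{(1-\delta)\sqrt j\,P}R+jp\Big]\le(1-\delta)jP+\frac{\sqrt j\,P}R+\frac{\delta R\sqrt j}4\le jP.$$
Here we used $m\le R\sqrt j+1\le2R\sqrt j$, $R\ge16/\delta$ and $P\ge R/2$. The efficiency ratio is therefore at most $\frac{1+\delta}{(1-\delta)\sqrt j}$.

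**Part (b).** Take $K_{N,N}$ minus a perfect matching, whose LPF is $2/N$ [6, proof of Lemma 8]. Give every link the levels $(1,\frac1{2N})$ and $(1+\delta,1)$. Choose the $r_l$ to have a common priority, so large that every link uses its second level.

Let $a$ give $1+\delta$ units to both ends of a uniformly chosen deleted edge. These two links form a maximal independent set, so Lemma 9 applies with $\Pi=2$. The unsupported rates are at most $(1+2\delta)/N$.

Alternating the two sides at the first level carries rate $1/2$ on every link with total power $1/2$, which is within the budget. The efficiency ratio is at most $2(1+2\delta)/N$.

**Part (c).** Let $D=\Delta+1$, which is odd, and let $N\ge6D^2/\delta$ be an integer. On $\{1,\dots,ND\}$, join $i$ and $j$ when $|i-j|$ is odd and less than $D$. This graph is bipartite with maximum degree $\Delta$, so its interference degree is $\Delta$. We use $D$ disjoint copies.

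*The LPF is 1.* Given a nonempty set $L$ in one copy, let $i=\min L$. If $i$ has no neighbor in $L$, it lies in every maximal independent set. Otherwise let $j$ be its smallest neighbor in $L$.

A maximal independent set missing both would contain a neighbor $i'$ of $i$ and a neighbor $j'$ of $j$. Then $j\le i'<i+D$ and $i\le j'<j+D$. So $|i'-j'|$ is less than $D$, and it is odd. This contradicts independence.

*An unsupported vector.* Put $p=\delta/(4D)$, and give each link the levels $(1,p)$, $(1+\delta,p+\delta)$ and $(D,2D)$. The successive slopes of the rate-power curve are $p$, $1$ and at least $2$. A symmetric rule with gain $\kappa$ therefore chooses the middle level when $\kappa u<q\le2\kappa u$. Set $r_l=3\kappa/2$ for every link.

Call the first $D$ and last $D$ links of a copy its boundary. For $k=1,\dots,D$, the set $\{k,k+D,\dots,k+(N-1)D\}$ is independent. A link between two consecutive members is at odd distance from one of them, and so conflicts with it. Hence the set extends to a maximal independent set $M_k$ by adding only boundary links.

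Choose a uniform cyclic assignment of $M_1,\dots,M_D$ to the $D$ copies, and give $1+\delta$ units to each selected link. Lemma 9 applies with a constant $\Pi\ge DN(p+\delta)$. For small $\eta$, the budget is at least $DN\delta$. The unsupported rates are at most $1+2\delta$ on the boundary and $(1+2\delta)/D$ elsewhere.

*A feasible vector.* Alternate the odd and even links, using the top level on the boundary and the bottom level elsewhere. This carries $D/2$ on the boundary and $1/2$ elsewhere. The power per copy is at most $NDp+4D^2\le N\delta$, so the budget is met. The efficiency ratio is at most $2(1+2\delta)/(\Delta+1)$. ∎
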